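# Minimax optimal structure exploiting optimization algorithms: A lossless integral quadratic constraint synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best convergence rate that can be guaranteed when the objective is a known quadratic plus several unknown smooth convex functions of known linear maps, whose gradients become available with prescribed delays. This setting covers the structure exploiting design problem of Michalowsky, Scherer and Ebenbauer, optimization over a fixed network, and cyclic incremental gradient methods. We prove that the dimension-free minimax rate over all algorithms, including nonlinear and randomized ones, is the feasibility threshold of a single finite linear matrix inequality. Above the threshold, it yields a linear time-invariant algorithm certified by first order Zames-Falb multipliers. Below the threshold, duality yields objective functions that are hard for every algorithm. As a consequence we obtain the exact optimal rate of cyclic incremental methods. For large condition numbers, its exponent exceeds that of the Triple Momentum Method by a factor of up to $\sqrt{12}$. We also give a problem for which anticausal multipliers are indispensable.

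## 1 Introduction

Integral quadratic constraints (IQCs) turn the analysis of gradient-based algorithms into a problem of robust control [5]. For one unknown function with condition number $\kappa$, the best rate is known. The Triple Momentum Method has rate $1-1/\sqrt\kappa$ [14], convex synthesis recovers it [12], and Drori and Taylor proved that no deterministic algorithm is faster in high dimension [3].

Much less is known when the objective has structure. Michalowsky, Scherer and Ebenbauer [6] asked how to exploit a known quadratic part, known linear maps and a block diagonal Hessian. Their synthesis conditions are either convex and conservative or bilinear, and their benchmark is a lower bound that ignores the structure. For several oracles, the recent synthesis of Miller, Scherer, Jakob and Iannelli [7], which also admits proximal steps and channel dynamics, still requires local search or alternation. Designs for networks, such as [13, 17], optimize within classes of linear algorithms. Oracle lower bounds for networks and finite sums [11, 15] determine the exponent of the rate up to a constant factor. A structured design may thus fall short for three reasons: the search is non-convex, the multipliers may be conservative, and linear time-invariant algorithms may be suboptimal.

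In this paper we remove all three sources of loss. Our contributions are the following.

- For every problem structure and every delay pattern, one linear matrix inequality (LMI) gives the exact minimax rate over all algorithms (Theorem 1).
- Every rate above this threshold is achieved by a linear time-invariant algorithm, certified by one first order multiplier per unknown function (Theorem 2).
- We solve the LMI in closed form for the design problem of [6] (Corollary 1) and for cyclic incremental methods (Theorem 4).
- Anticausal multipliers were of no benefit for any algorithm examined in [6]. We show that they can be necessary to reach the optimal rate (Corollary 2).

Several ingredients come from earlier work. The hard functions are of the type constructed by Drori and Taylor [3] for a single oracle, and duality between algorithms and worst-case instances also underlies [2]. Our class of algorithms is an instance of the graph oracle model [16], and hiding a hard function by randomization follows [9, 15]. Interpolation theory is used for algorithm design in [17]. The link between a triangle inequality for delays and convex controller synthesis is known from [10]. The main new step is to show that infeasibility of the structured synthesis problem always produces a hard function, whatever the delays.

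## 2 Preliminaries

### 2.1 Notation

We write $\mathbb N$ for the non-negative integers, $\mathbb T$ for the unit circle, and $\operatorname{He}X=\frac12(X+X^*)$. The complex variable $\zeta$ stands for a unit delay. Thus $R(\zeta)=\sum_nR_n\zeta^n$ maps a sequence $(u_k)_{k\ge0}$ to $(\sum_{n\le k}R_nu_{k-n})_{k\ge0}$.

Points are real matrices with $d$ columns, with inner product $\langle a,b\rangle=\operatorname{tr}ab^\top$ and the induced norm. Coefficient matrices act from the left and carry the spectral norm. For a partition $q=q_1+\dots+q_s$, we denote by $y^i$ the block rows of $y\in\mathbb R^{q\times d}$ and by $X_{ij}$ the blocks of a $q\times q$ matrix $X$.

### 2.2 The class of objective functions

For $0\le m<L$, let $\mathcal S_{m,L}$ be the class of differentiable functions $h$ for which $h-\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-h$ are convex. We consider

$$H(z)=\tfrac12\langle z,H_1z\rangle+\sum_{i=1}^s h_i(T_iz),\qquad z\in\mathbb R^{p\times d},\quad h_i\in\mathcal S_{m_i,L_i}.\tag{1}$$

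The symmetric matrix $H_1$, the matrices $T_i\in\mathbb R^{q_i\times p}$ and the constants $m_i,L_i$ are known. The functions $h_i$ are unknown. For $d=1$, this combines the parametrized and the non-repeated structures of [6, Section 6]. The matrix inequalities there do not change with $d$, and we likewise ask for guarantees that hold for all $d$.

We assume that $Q=H_1+\sum_im_iT_i^\top T_i\succ0$ and that some $T_i$ is non-zero. Let $B\in\mathbb R^{q\times p}$ have block rows $\sqrt{L_i-m_i}\,T_i$. Define $g_i\in\mathcal S_{0,1}$ by $g_i(\sqrt{L_i-m_i}\,x)=h_i(x)-\frac{m_i}2\|x\|^2$, and put $g(y)=\sum_ig_i(y^i)$. Then $H(z)=\frac12\langle z,Qz\rangle+g(Bz)$. The optimal rate will depend on these data only through

$$S=BQ^{-1}B^\top,\qquad G=I+S.\tag{2}$$

To a point $y$ we associate $u=\nabla g(y)$ and $v=y-u$. The minimizer is $z_\star=-Q^{-1}B^\top u_\star$, where $y_\star=Bz_\star$ is characterized by

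$$v_\star=-Gu_\star.\tag{3}$$

Replacing $g_i$ by $\frac12\|\cdot\|^2-g_i$ preserves the class $\mathcal S_{0,1}$ and exchanges $u^i$ with $v^i$. We call this *flipping* block $i$.

### 2.3 Two first order IQCs

We need only the two simplest multipliers of [6, Section 4.4]; see also [4, 5].

**Lemma 1.** Let $g\in\mathcal S_{0,1}$, $\rho\in(0,1)$ and points $y_\star,y_0,y_1,\dots$ be given. Put $\tilde u_k=\rho^{-k}(u_k-u_\star)$, $\tilde v_k=\rho^{-k}(v_k-v_\star)$ and $\tilde u_{-1}=\tilde v_{-1}=0$. If $\alpha,\beta\in[0,\rho^2]$ and $\alpha\beta=0$, then, for all $N\in\mathbb N$,

$$\sum_{k=0}^N\Big\langle\tilde u_k-\tfrac\beta\rho\tilde u_{k-1},\ \tilde v_k-\tfrac\alpha\rho\tilde v_{k-1}\Big\rangle\ge0.\tag{4}$$

The multiplier is causal if $\beta=0$ and anticausal otherwise. Appendix A.1 contains the short proof.

## 3 Problem formulation

In each round $k=0,1,\dots$, every function $g_i$ is queried at one point $y_k^i$. The answer consists of $g_i(y_k^i)$ and $u_k^i=\nabla g_i(y_k^i)$, which is equivalent to a query of $h_i$. An answer about $g_j$ can be used to query $g_i$ after $\tau_{ij}$ rounds.

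**Assumption 1.** The delays $\tau_{ij}\in\mathbb N$ satisfy $\tau_{ii}=1$ and $\tau_{ij}\le\tau_{in}+\tau_{nj}$ for all $i,j,n$.

The inequality says that information can be relayed. We put $K=\max_{i,j}\tau_{ij}$ and write $(j,l)\prec(i,k)$ if $l\le k-\tau_{ij}$. By Assumption 1, this is a strict partial order. The main examples are the following.

- *Full gradients:* $\tau_{ij}=1$ for all $i,j$.
- *Networks:* agent $i$ holds $h_i$, and $\tau_{ij}$ for $i\ne j$ is the length of a shortest path from $j$ to $i$ in a strongly connected graph with positive integer latencies. Messages are unrestricted.
- *Cyclic incremental methods:* $\tau_{ij}=0$ for $j<i$, and $\tau_{ij}=1$ otherwise.

**Definition 1 (Algorithm).** An $N$-round algorithm chooses each $y_k^i$, $k<N$, as a measurable function of a shared random seed and of the answers to the queries $(j,l)\prec(i,k)$. Its output $\hat z$ is a measurable function of the seed and of all answers.

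We impose no linearity, span or memory restriction. The minimax error is

$$\mathcal E_N=\sup_{d\ge1}\ \inf_{\text{algorithms}}\ \sup_{g_i\in\mathcal S_{0,1},\ \|\nabla g(0)\|\le1}\mathrm E\,\|\hat z-z_\star\|.\tag{5}$$

Our goal is to compute $\lim_N\mathcal E_N^{1/N}$ and to construct algorithms that approach this rate.

## 4 A lossless convex reformulation

### 4.1 Main result

The decision variables are $C=\operatorname{blkdiag}(c_iI_{q_i})$, $D=\operatorname{blkdiag}(\delta_iI_{q_i})$ and $W_0,\dots,W_{K-1}\in\mathbb R^{q\times q}$, where $(W_n)_{ij}=0$ for $n<\tau_{ij}$. Let $\Theta$ be the block lower triangular Toeplitz matrix with first block column $(C+W_0,W_1,\dots,W_{K-1})$. Let $E$ be the block column $(I,\rho I,\dots,\rho^{K-1}I)$. For fixed $\rho\in(0,1)$, consider the LMI

$$\operatorname{He}\begin{bmatrix}\Theta&\Theta E\\ DGE^\top&(1-\rho^2)^{-1}DG\end{bmatrix}\succ0,\tag{6a}$$

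$$(1-\rho^2)D\prec C\prec(1-\rho^2)^{-1}D.\tag{6b}$$

Note that (6b) implies $D\succ0$.

**Theorem 1 (Exact minimax rate).** Let $\rho^\star$ be the infimum of all $\rho\in(0,1)$ for which (6) is feasible. Then $\rho^\star<1$ and

$$\lim_{N\to\infty}\mathcal E_N^{1/N}=\rho^\star.$$

More precisely:

1. For every $\rho\in(\rho^\star,1)$, the LMI (6) is feasible, and one finite-dimensional linear time-invariant algorithm converges with rate $\rho$ for all $d$ and all objectives (1).
2. For all $N\ge1$, we have $\mathcal E_N\ge(\rho^\star)^{N+2K}/(16\|B\|)$.

Hence $\rho^\star$ can be computed by bisection. The proof has three steps.

- (S1) Express (6) as an interpolation problem (Section 4.2).
- (S2) Turn a solution into an algorithm (Section 4.3).
- (S3) Turn the absence of a solution into a hard objective function (Section 4.4).

### 4.2 An interpolation problem

Let $\mathcal W$ be the set of real rational $q\times q$ matrices $W$ without poles in the closed unit disk such that $W_{ij}(\zeta)=O(\zeta^{\tau_{ij}})$ as $\zeta\to0$.

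**Lemma 2.** For given $C,D$, inequality (6a) has a solution if and only if some $Z\in C+\mathcal W$ satisfies

$$\operatorname{He}Z(\zeta)\succ0\ \text{ for all }\zeta\in\mathbb T,\qquad Z(\rho)=DG.\tag{7}$$

See Appendix A.2 for the proof. The function $Z$ is the product of the multipliers and the algorithm. Since block diagonal factors preserve the delay pattern, this product can be used as the decision variable. This removes the bilinearity.

### 4.3 Synthesis

Given a solution of (6b) and (7), put $\alpha_i=\max\{0,1-\delta_i/c_i\}$ and $\beta_i=\max\{0,1-c_i/\delta_i\}$. Let $F_\alpha(\zeta)=\operatorname{blkdiag}\big(\frac{1-\alpha_i\zeta}{1-\alpha_i}I_{q_i}\big)$, and define $F_\beta$ likewise. The algorithm is

$$y_k=-\sum_{n=0}^kR_nu_{k-n},\qquad R(\zeta)=F_\alpha(\zeta)^{-1}D^{-1}Z(\rho\zeta)F_\beta(\zeta)-I,\tag{8}$$

with estimates $z_k=-Q^{-1}B^\top u_k$.

**Theorem 2.** Algorithm (8) respects the delays. There is $\eta>0$, independent of $d$ and $g$, such that

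$$\|y_k-y_\star\|+\|z_k-z_\star\|\le\eta\rho^k\|\nabla g(0)\|\qquad\text{for all }k\in\mathbb N.$$

We prove this in Appendix A.3.

### 4.4 Hard objective functions

Let $J\subseteq\{1,\dots,s\}$, with complement $\bar J$. For a matrix $X$ with $X_{JJ}$ invertible, define

$$X^J=\begin{bmatrix}X_{JJ}^{-1}&X_{JJ}^{-1}X_{J\bar J}\\-X_{\bar JJ}X_{JJ}^{-1}&X_{\bar J\bar J}-X_{\bar JJ}X_{JJ}^{-1}X_{J\bar J}\end{bmatrix},\tag{9}$$

where the blocks are displayed in the order $J,\bar J$. If $(u',v')$ arises from $(u,v)$ by exchanging $u^i$ and $v^i$ for $i\in J$, then $v=-Xu$ is equivalent to $v'=-X^Ju'$. In particular, $(X^J)^J=X$, and flipping the blocks in $J$ replaces $G$ by $G^J$ in (3).

**Lemma 3.** Suppose that (6) is infeasible for $\rho$. Then there are $J\subseteq\{1,\dots,s\}$ and $\nu_1,\dots,\nu_s\ge0$ with the following property. For every $n$, there are $d$ and $a_\star,e_0,\dots,e_n\in\mathbb R^{q\times d}$ with $\|a_\star\|=\frac12$ and $\|e_k\|=\frac12\rho^K$ such that $a_k=a_\star+\rho^ke_k$ and $b_\star=-G^Ja_\star$ satisfy

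$$e_k^i(a_l^j)^\top=0\quad\text{whenever }(j,l)\prec(i,k),\tag{10a}$$

$$\langle e_k^i,a_k^i\rangle=(1-\rho^2)\rho^k\nu_i,\qquad\langle e_k^i,b_\star^i\rangle=-\rho^k\nu_i.\tag{10b}$$

The $a_k^i$ will be the slopes of the hard functions. By (10a), the error in a slope is orthogonal to everything known when that slope is revealed. The identities (10b) ensure that a query reveals only one new slope and that the minimizer corresponds to $y_\star=a_\star+b_\star$.

**Theorem 3.** If (6) is infeasible for $\rho$, then $\mathcal E_N\ge\rho^{N+2K}/(16\|B\|)$ for all $N\ge1$.

Lemma 3 and Theorem 3 are proved in Appendices A.4 and A.5.

*Proof of Theorem 1.* Put $c=\|G\|\ge1$, so that $\|G-cI\|\le c-1$. For $\rho$ close to one, $D=I$, $C=cI$ and $Z=cI+(\zeta/\rho)^K(G-cI)$ satisfy (6b) and (7). Hence $\rho^\star<1$.

By Theorems 2 and 3, no infeasible $\rho$ can exceed a feasible one. Together with Theorem 2, this gives item 1. Item 2 is trivial if $\rho^\star=0$, and otherwise follows from Theorem 3 as $\rho\uparrow\rho^\star$. The two items give the limit. ∎

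**Remark 1.** A certificate based on the non-repeated multipliers of [6] is valid for every $d$. By Theorem 1, no such certificate beats $\rho^\star$, whatever its order. Higher order multipliers are therefore never needed when designing for the rate alone.

## 5 Structure exploiting algorithms

### 5.1 Parametrized objective functions

With full gradients, the best use of structure is preconditioning.

**Corollary 1.** If $\tau_{ij}=1$ for all $i,j$, then $\rho^\star=1-\|G\|^{-1/2}$.

*Proof.* Suppose (6b) and (7) hold, and let $x$ be a top eigenvector of $G$. Harnack's inequality for $x^\top Zx$ gives

$$\|G\|\,x^\top Dx\le\frac{1+\rho}{1-\rho}\,x^\top Cx<\frac{x^\top Dx}{(1-\rho)^2}.$$

Conversely, $H(Q^{-1/2}\,\cdot)\in\mathcal S_{1,\|G\|}$, and the Triple Momentum Method applied to this function has the stated rate. ∎

For the class of [6, Section 6.2], we have $\|G\|=(1+L_2\sigma)/(1+m_2\sigma)$ with $\sigma=\lambda_{\max}(TH_1^{-1}T^\top)$. This is the optimal dimension-free answer to the design problem that is treated numerically there.

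### 5.2 Cyclic incremental gradient methods

Consider the finite sum $H(z)=\sum_{i=1}^sh_i(z)$ with $h_i\in\mathcal S_{m,L}$, $m>0$ and $\kappa=L/m$. Here $p=q_i=1$ and $G=I+(\kappa-1)\Pi$, where $\Pi=\frac1s\mathbf 1\mathbf 1^\top$. One cyclic pass costs as much as one gradient of $H$. It is known that cyclic methods can beat gradient descent [8], and that deterministic methods need order $\sqrt\kappa$ passes per digit of accuracy [15].

**Theorem 4.** The minimax rate per pass of cyclic incremental methods is the unique solution $\rho\in(0,1)$ of

$$\frac{\kappa-1}{\kappa+1}=\frac{s\,(1-\rho^{2/s})\,\rho\,(2-\rho)}{(1-\rho)\,(2-\rho^2+\rho^{1+2/s})}.\tag{11}$$

For fixed $s$ and $\kappa\to\infty$,

$$1-\rho^\star\sim\sqrt{\frac{12s^2}{s^2+9s+2}}\ \frac1{\sqrt\kappa}.$$

The proof, in Appendix A.6, also constructs $Z$ and hence the algorithm. For $s=1$, equation (11) gives $1-1/\sqrt\kappa$, and for $s=2$ it gives $1-\sqrt{2/(\kappa+1)}$. As $s\to\infty$, it becomes $\frac{\sinh\lambda}{\lambda}=\frac{\kappa+1}{\kappa-1}$ with $\rho=e^{-\lambda}$. For $\kappa=100$, these three rates are approximately $0.900$, $0.859$ and $0.707$.

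### 5.3 Latency and anticausal multipliers

Now let $s\ge2$, $q_i=1$ and $\tau_{ij}=\tau\ge1$ for all $i\ne j$. Suppose that

$$G=A^{1/2}\big(\omega\Pi+\omega^{-1}(I-\Pi)\big)A^{1/2}\tag{12}$$

with diagonal $A\succ0$ and $0<\omega\ne1$. Put $\rho_0=\big|\frac{\omega-1}{\omega+1}\big|^{1/\tau}$.

**Proposition 1.**

1. Every solution of (7) with $D\succ0$ has $\rho\ge\rho_0$. Along any sequence of such solutions with $\rho\to\rho_0$, we have $D^{-1}C\to A$.
2. We have $\rho^\star=\rho_0$ if and only if $(1-\rho_0^2)I\preceq A\preceq(1-\rho_0^2)^{-1}I$.

Appendix A.7 gives the proof. The finite sum of Section 5.2 has $\omega=\sqrt\kappa$ and $A=\sqrt\kappa I$, so the condition in item 2 reads $\rho_0^2\ge1-1/\sqrt\kappa$. For $\tau\ge4$ it always holds, because $\frac{1-x}{1+x}\ge(1-x)^2$ on $[0,1]$. For $\tau\le3$ it fails when $\kappa$ is large. Thus four local gradients per latency period give the rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ per period, and further local gradients give nothing more.

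We finally ask whether anticausal multipliers can be avoided. Following [6], we call an algorithm $y=-Ru$ *causally certified with rate $\rho$* if $R(\zeta/\rho)\in\mathcal W$, the equilibrium condition $R(1)=S$ holds, and

$$\operatorname{He}\big[M(\zeta)(I+R(\zeta/\rho))\big]\succ0\quad\text{on }\mathbb T.\tag{13}$$

Here $M$ is diagonal with polynomial entries $\mu_{i,0}-\sum_{n\ge1}\mu_{i,n}\zeta^n$ of any degree, where $\mu_{i,n}\ge0$ and $\sum_{n\ge1}\mu_{i,n}\rho^{-n}\le\mu_{i,0}$.

**Corollary 2.** Let $s=10$ and $\tau=20$. Consider the resource allocation problem

$$H(z)=20\Big\|\sum_iz^i\Big\|^2+\sum_ih_i(z^i)$$

with $L_1=1$, $L_2=\dots=L_{10}=40$ and $m_i=L_i/(1+L_i)$. Then $\rho^\star=2^{-1/20}$, while the infimum of all causally certified rates is strictly larger.

The verification is in Appendix A.8.

## 6 Conclusions and Outlook

For objectives of the form (1) and any delay pattern satisfying Assumption 1, rate synthesis with Zames-Falb multipliers is a convex problem. Its value is the minimax rate over all algorithms. The same LMI therefore serves as a design tool and as a source of exact lower bounds.

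The lower bound requires large $d$ and does not exclude faster algorithms in a fixed dimension. We have not treated repeated functions, schedules that query different functions at different frequencies, or $H_2$-performance. Unequal frequencies seem to require a new construction, since our argument uses one choice of flip for all queries to a given function.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

After flipping if necessary, we may assume $\beta=0$. After a translation and subtraction of an affine function, we may assume $y_\star=0$, $u_\star=0$ and $g(0)=0$. Put $y_{-1}=0$ and $\Phi_k=g(y_k)-\frac12\|u_k\|^2$. The standard inequality

$$g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle+\tfrac12\|\nabla g(y')-\nabla g(y)\|^2$$

gives $0\le\Phi_k\le\langle u_k,v_k\rangle$ and $\Phi_k-\Phi_{k-1}\le\langle u_k,v_k-v_{k-1}\rangle$. Hence

$$\langle u_k,v_k-\alpha v_{k-1}\rangle\ge\Phi_k-\alpha\Phi_{k-1}\ge\Phi_k-\rho^2\Phi_{k-1}.$$

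Multiply by $\rho^{-2k}$ and sum. ∎

### A.2 Proof of Lemma 2

Let $Z$ satisfy (7). Its lower triangular Toeplitz operator on $\ell_2$ has a positive definite Hermitian part. Compress this operator to the first $K$ block unit vectors and the block column $(\rho^kI)_{k\ge0}$. These are linearly independent, and the result is the matrix in (6a), with $W_n$ the Taylor coefficients of $Z-C$.

For the converse we use the matrix Nevanlinna-Pick theorem with a multiple node at zero [1]. It states that if the Pick matrix (6a) is positive definite, then some holomorphic $Z$ on the unit disk has $\operatorname{He}Z\succeq0$, the prescribed first $K$ Taylor coefficients, and the prescribed value at $\rho$.

Apply this theorem after subtracting a small $\varepsilon I$ from the prescribed values at $0$ and $\rho$. Adding $\varepsilon I$ back gives an interpolant with $\operatorname{He}Z\succeq\varepsilon I$. Averaging with $\overline{Z(\bar\zeta)}$ makes its coefficients real. The Fejér means of its Taylor series are polynomials with Hermitian part at least $\varepsilon I$ on $\mathbb T$, and their interpolation errors tend to zero. A small correction of degree $K$ removes these errors. ∎

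### A.3 Proof of Theorem 2

By (6b), we have $\alpha_i,\beta_i\in[0,\rho^2)$. Moreover $\alpha_i\beta_i=0$ and $c_i/\delta_i=(1-\beta_i)/(1-\alpha_i)$. The last identity gives $R_{ii}(0)=0$. Hence $R_{ij}=O(\zeta^{\tau_{ij}})$ for all $i,j$, so (8) respects the delays. Also, $R$ has no poles in $|\zeta|\le1/\rho$, and $I+R(1)=G$.

Define $\tilde u,\tilde v$ as in Lemma 1. By (3) and (8),

$$\tilde v=-\big(I+R(\zeta/\rho)\big)\tilde u+\chi,\qquad\chi_k=\rho^{-k}\sum_{n>k}R_nu_\star.$$

Here $\|\chi\|_{\ell_2}=O(\|u_\star\|)$. This constant and those below depend only on the design data. With $w=F_\beta(\zeta/\rho)\tilde u$, we obtain

$$DF_\alpha(\zeta/\rho)\tilde v=-Z(\zeta)w+DF_\alpha(\zeta/\rho)\chi.$$

Take the inner product with $w$ over $0\le k\le N$, and denote the corresponding norm by $\|\cdot\|_N$. The left side is non-negative by Lemma 1, applied to each block. Choose $\varepsilon>0$ with $\operatorname{He}Z\succeq\varepsilon I$ on $\mathbb T$. Causality and Parseval's theorem then give

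$$\varepsilon\|w\|_N^2\le O(\|u_\star\|)\,\|w\|_N.$$

Since $F_\beta(\zeta/\rho)$ has a stable inverse, $\tilde u$ and then $\tilde v$ have $\ell_2$-norm $O(\|u_\star\|)$. This proves the estimate with $\|u_\star\|$ in place of $\|\nabla g(0)\|$.

Finally, monotonicity of $\nabla g$ and $y_\star=-Su_\star$ give $\|y_\star\|^2/\|S\|\le\langle u_\star,Su_\star\rangle\le\|\nabla g(0)\|\|y_\star\|$. Therefore $\|u_\star\|\le\|\nabla g(0)\|+\|y_\star\|\le\|G\|\|\nabla g(0)\|$. ∎

### A.4 Proof of Lemma 3

Write $\theta=1-\rho^2$.

**Reduction to one-sided constraints.** The triples $(C,D,Z)$ with $D\succ0$, $Z\in C+\mathcal W$ and (7) form a convex set. For $J\subseteq\{1,\dots,s\}$, let $(\mathrm P_J)$ ask for such a triple with $c_i>\theta\delta_i$ for $i\in J$ and $\theta c_i<\delta_i$ for $i\notin J$.

At least one $(\mathrm P_J)$ is infeasible. Otherwise, take solutions for two sets that differ only in the index $1$. On the segment between them, $c_1/\delta_1$ is continuous and takes a value above $\theta$ and a value below $1/\theta$. It therefore takes a value in $(\theta,1/\theta)$, while the constraints shared by the two endpoints persist. Repeating this for the indices $2,\dots,s$ gives (6b), contrary to the hypothesis and Lemma 2.

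Fix $J$ with $(\mathrm P_J)$ infeasible. We claim that there are no $C,D$ and $Z\in C+\mathcal W$ with

$$\operatorname{He}Z\succ0\text{ on }\mathbb T,\qquad Z(\rho)=DG^J,\qquad\theta C\prec D.\tag{14}$$

Suppose there are. By the minimum principle, $\operatorname{He}Z\succ0$ on the closed disk. Hence $C\succ0$, $D\succ0$, and $Z_{JJ}$ is invertible on the closed disk. Put $Z'=D(D^{-1}Z)^J$. Then $Z'(\rho)=DG$. The exchange of $u^i$ and $v^i$ preserves $\operatorname{Re}u^*Dv$, so $\operatorname{He}Z'\succ0$ on $\mathbb T$.

By Assumption 1, $\mathcal W$ is closed under products and its elements are nilpotent at $\zeta=0$. Expanding the inverse in (9) as a formal Neumann series thus shows that $Z'\in C'+\mathcal W$. Here $c_i'/\delta_i=\delta_i/c_i$ for $i\in J$, and $c_i'=c_i$ otherwise. So $(C',D,Z')$ solves $(\mathrm P_J)$, a contradiction.

**Separation.** Consider the linear space of triples $(C,D,Z)$ with $Z\in C+\mathcal W$ and $Z(\rho)=DG^J$. Map each triple to $(\operatorname{He}Z|_{\mathbb T},(\delta_i-\theta c_i)_i)$. The target is the product of $\mathbb R^s$ and the space of continuous Hermitian matrix functions on $\mathbb T$. Since (14) is infeasible, the image misses the open positive cone.

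The Hahn-Banach theorem gives a positive functional $\Lambda$ and numbers $\nu_i\ge0$, with $(\Lambda,\nu)\ne0$, that annihilate the image. Hence there is $X\in\mathbb R^{q\times q}$ such that

$$\Lambda(\operatorname{He}Z)+\sum_i\nu_i(\delta_i-\theta c_i)=\langle X,Z(\rho)-DG^J\rangle$$

for all $C,D$ and $Z\in C+\mathcal W$.

For $n\in\mathbb Z$, define $\Gamma_n$ by $\langle\Gamma_n,U\rangle=\Lambda(\operatorname{He}(\zeta^nU))$ for all real $U$. Varying the coefficients of $Z-C$, then $c_i$, then $\delta_i$ gives

$$(\Gamma_n)_{ij}=\rho^nX_{ij}\ \ (n\ge\tau_{ij}),\qquad\operatorname{tr}(\Gamma_0-X)_{ii}=\theta\nu_i,\qquad\operatorname{tr}\big(X(G^J)^\top\big)_{ii}=-\nu_i.\tag{15}$$

If $\operatorname{tr}\Gamma_0=\Lambda(I)$ were zero, positivity would give $\Lambda=0$, and (15) would give $X=0$ and $\nu=0$. We may therefore scale so that $\operatorname{tr}\Gamma_0=\frac14\rho^{2K}$.

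**Factorization.** We have $\Gamma_{-n}=\Gamma_n^\top$. For finitely many $x_k\in\mathbb R^q$ and $\xi=\sum_kx_k\zeta^k$,

$$\sum_{k,l}x_k^\top\Gamma_{k-l}x_l=\Lambda(\xi\xi^*)\ge0.$$

Thus there are $e_{-K},\dots,e_n\in\mathbb R^{q\times d}$, for some $d$, with $e_ke_l^\top=\Gamma_{k-l}$. Put $a_\star=-\rho^{-K}e_{-K}$. The norms are as stated. For $k,l\ge0$, the first relation in (15) gives

$$e_ka_\star^\top=-\rho^kX,\qquad e_ka_l^\top=\rho^l(\Gamma_{k-l}-\rho^{k-l}X),\qquad e_kb_\star^\top=\rho^kX(G^J)^\top.$$

Now (10) follows from (15). ∎

### A.5 Proof of Theorem 3

Apply Lemma 3 with $n=N+K$. We may enlarge $d$ by appending zero columns. Note that $\|a_k\|<1$.

**The functions.** For $\varepsilon\in[0,1]$, define

$$\ell_k^i(v)=\langle a_k^i,v\rangle+\rho^{2k}\nu_i-\varepsilon k\quad(0\le k<N),\qquad\ell_N^i(v)=\langle a_\star^i,v\rangle-\varepsilon N.$$

Choose $r_0$ with $\frac12\|b_\star^i\|^2-r_0<\langle a_\star^i,b_\star^i\rangle$ for all $i$. For $0\le k\le N$, put

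$$\varphi_{i,k}(v)=\max\big\{\tfrac12\|v\|^2-r_0,\ \ell_0^i(v),\dots,\ell_k^i(v)\big\},\qquad f_{i,k}(y)=\min_v\big\{\varphi_{i,k}(v)+\tfrac12\|y-v\|^2\big\}.$$

The Moreau envelope $f_{i,k}$ belongs to $\mathcal S_{0,1}$. Its gradient at $y$ is $y-v$, where $v$ is the unique point with $y-v\in\partial\varphi_{i,k}(v)$. We take $g_i=f_{i,N}$ for $i\notin J$, and $g_i=\frac12\|\cdot\|^2-f_{i,N}$ for $i\in J$.

For $\varepsilon=0$, (10b) shows that all $\ell_k^i$ take the same value at $b_\star^i$. Hence $a_\star^i\in\partial\varphi_{i,N}(b_\star^i)$, and $\nabla f_{i,N}(y_\star^i)=a_\star^i$ for $y_\star=a_\star+b_\star$. After undoing the flips, $b_\star=-G^Ja_\star$ becomes (3). The minimizer therefore satisfies $Bz_\star=y_\star$.

A positive $\varepsilon$ changes $H$ uniformly by at most $sN\varepsilon$. By strong convexity, we can fix $\varepsilon>0$, independently of $d$, such that the minimizer $z_\varepsilon$ satisfies

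$$\|Bz_\varepsilon-y_\star\|\le\tfrac14\rho^{N+2K}.\tag{16}$$

**Each query reveals at most one slope.** For $k<n\le N$, let $\Delta_{k,n}^i=\nabla\ell_n^i-\nabla\ell_k^i$. This equals $\rho^ne_n^i-\rho^ke_k^i$, with the first term omitted if $n=N$, and has norm at most one. Choose $r_1$, independently of $d$, such that $\frac12\|v\|^2-r_0$ exceeds every $\ell_n^i(v)$ when $\|v\|\ge r_1$. We claim that $f_{i,k}$ and $f_{i,N}$ have the same value and gradient at $y$ if

$$\|y\|\ge2r_1+1\qquad\text{or}\qquad\langle\Delta_{k,n}^i,y\rangle\le\varepsilon\ \text{ for all }n>k.\tag{17}$$

Let $v$ be the minimizer defining $f_{i,k}(y)$. Since $\varphi_{i,N}\ge\varphi_{i,k}$, it suffices to show that these two functions agree at $v$. The optimality condition reads

$$(1+t)v=y-\sum_{l\le k}t_la_l^i,\qquad t,t_l\ge0,\quad t+\sum_lt_l=1.\tag{18}$$

In the first case of (17), this gives $\|v\|\ge r_1$, and the claim follows.

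In the second case, put $\gamma=(1-\rho^2)\rho^{2k}\nu_i\ge0$. By (10), $\langle\Delta_{k,n}^i,a_l^i\rangle$ equals $0$ for $l<k$ and $-\gamma$ for $l=k$. So (18) gives $\langle\Delta_{k,n}^i,v\rangle\le\varepsilon+\gamma$. Consequently,

$$\ell_n^i(v)-\ell_k^i(v)\le\langle\Delta_{k,n}^i,v\rangle-\gamma-\varepsilon\le0,$$

which proves the claim. Applying the claim and (18) with $y=0$ and $k=0$ also shows that $\|\nabla g(0)\|\le\|a_0\|<1$.

**Random rotation.** Let $O$ be a Haar distributed orthogonal $d\times d$ matrix, independent of the seed. Replace $g_i(y)$ by $g_i(yO^\top)$. The slopes become $a_k^iO$, and the minimizer becomes $z_\varepsilon O$.

Fix an algorithm. Consider a fictitious run in which query $(i,k)$ is answered using the rotated $f_{i,k}$ in place of the rotated $f_{i,N}$. By induction and transitivity of $\prec$, the fictitious query $y_k^i$ depends only on the seed and on the matrices $a_l^jO$ with $(j,l)\prec(i,k)$.

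By (10a), the rows of $\Delta_{k,n}^i$ are orthogonal to the rows of all these $a_l^j$. Conditionally on the seed and on these $a_l^jO$, each row of $\Delta_{k,n}^iO$ is therefore uniform on a sphere in a subspace of dimension at least $d-qN$. The conditional second moment of $\langle\Delta_{k,n}^iO,y_k^i\rangle$ is thus at most $\|y_k^i\|^2/(d-qN)$.

By Chebyshev's inequality and a union bound, the rotated form of (17) fails for some fictitious query with probability at most

$$\frac{sN^2(2r_1+1)^2}{\varepsilon^2(d-qN)}.$$

Choose $d$ so that this is at most $\frac14$. Outside this event, the true and fictitious runs coincide, again by induction along $\prec$.

**The remaining error.** Let $P$ be the orthogonal projection of $\mathbb R^d$ onto the orthogonal complement of the rows of $a_0,\dots,a_{N-1}$. For $k=N+K$, (10a) gives $e_kP=e_k$. By (10b),

$$\langle e_k,y_\star\rangle=\langle e_k,a_k-\rho^ke_k+b_\star\rangle=-\rho^k\Big(\|e_k\|^2+\rho^2\sum_i\nu_i\Big).$$

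Hence $\|y_\star P\|\ge\rho^k\|e_k\|=\frac12\rho^{N+2K}$.

Replacing $O$ by $(I-2P)O$ preserves the Haar measure and the fictitious output $\hat z$. It moves $y_\star O$ by $2\|y_\star P\|$. So $\|B\hat z-y_\star O\|\ge\frac12\rho^{N+2K}$ with probability at least $\frac12$.

By (16), the true output therefore has error at least $\rho^{N+2K}/(4\|B\|)$ with probability at least $\frac14$. For some fixed $O$, its expected error is at least $\rho^{N+2K}/(16\|B\|)$. ∎

**Remark 2.** The bound also holds for twice continuously differentiable functions, as considered in [6]. Convolve every $f_{i,k}$ with a smooth radial kernel of sufficiently small support, and use $2r_1+2$ and $\varepsilon/2$ in (17).

### A.6 Proof of Theorem 4

Number the blocks $0,\dots,s-1$, put $r=\rho^{1/s}$, and let $w$ range over the $s$-th roots of unity. We first show that (6) is feasible if and only if there is a real rational $\phi$, without poles and with $\operatorname{Re}\phi>0$ on the closed disk, such that

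$$\phi(r)=\kappa,\qquad\phi(rw)=1\ \ (w\ne1),\qquad1-\rho^2<\phi(0)<(1-\rho^2)^{-1}.\tag{19}$$

Given a solution of (6b) and (7), scale it so that $\sum_ir^{2i}\delta_i=1$, and put

$$\phi(\xi)=\sum_{i,j}r^{i+j}\xi^{i-j}Z_{ij}(\xi^s).$$

By the delay pattern, $\phi$ has no pole at zero and $\phi(0)=\sum_ir^{2i}c_i$. On $\mathbb T$ it equals $x^*Z(\xi^s)x$ with $x_j=r^j\xi^{-j}$, so its real part is positive. Substituting $Z(\rho)=DG$ gives (19).

Conversely, given $\phi=\sum_{n\ge0}\phi_n\xi^n$, put $\delta_i=r^{-2i}$ and $Z_{ij}(\zeta)=r^{-i-j}\sum_n\phi_{sn+i-j}\zeta^n$, where $\phi_n=0$ for $n<0$. This $Z$ has the required delay pattern, and $c_i=\phi(0)\delta_i$. Moreover,

$$Z_{ij}(\xi^s)=\frac{r^{-i-j}}s\sum_w(w\xi)^{j-i}\phi(w\xi).$$

For $\xi\in\mathbb T$, the matrix $Z(\xi^s)$ is thus congruent to $\operatorname{diag}_w\phi(w\xi)$. For $\xi=r$, it equals $DG$. This proves the equivalence.

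To solve (19), consider the Blaschke product with zeros $rw$, $w\ne1$:

$$b(\xi)=\frac{\rho-\xi^s}{1-\rho\xi^s}\cdot\frac{1-r\xi}{r-\xi},\qquad b(0)=\frac\rho r,\qquad b(r)=\frac{s\sinh(\lambda/s)}{\sinh\lambda},$$

where $\rho=e^{-\lambda}$. The conditions at the points $rw$, $w\ne1$, say that $\frac{\phi-1}{\phi+1}=b\psi$ with $|\psi|<1$ on the closed disk. The remaining conditions become

$$\psi(r)=\frac{\kappa-1}{(\kappa+1)b(r)},\qquad|\psi(0)|<t:=\frac{r\rho}{2-\rho^2}.$$

By the Schwarz-Pick lemma, they imply

$$\frac{\kappa-1}{\kappa+1}<b(r)\,\frac{r+t}{1+rt}.\tag{20}$$

Conversely, if (20) holds, they are met by $\psi(\xi)=\gamma(t+\xi)/(1+\gamma^2t\xi)$ for a suitable $\gamma\in(0,1)$.

The right side of (20) simplifies to the right side of (11). Its first factor is non-decreasing in $\rho$, its second factor is strictly increasing, and the product runs from $0$ to $1$. This proves the first assertion.

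As $\lambda\to0$, the two factors are

$$1-\frac{s^2-1}{6s^2}\lambda^2+O(\lambda^3)\qquad\text{and}\qquad1-\frac{3s+1}{2s^2}\lambda^2+O(\lambda^3).$$

Hence $\frac2{\kappa+1}\sim\frac{s^2+9s+2}{6s^2}\lambda^2$ at $\rho=\rho^\star$, which gives the second assertion. ∎

### A.7 Proof of Proposition 1

**A non-strict version.** Let $Z$ be holomorphic on the open disk with real coefficients, $\operatorname{He}Z\succeq0$ and off-diagonal entries $O(\zeta^\tau)$. Let $Z(\rho)=DG$ with $D\succeq0$ and $\operatorname{tr}D=1$. We claim that $\rho\ge\rho_0$, and that equality forces $D=I/s$ and $Z(0)=DA$.

Put

$$Y=A^{-1/2}ZA^{-1/2},\qquad f_1=\mathbf 1^\top Y\mathbf 1,\qquad f_2=\tfrac s{s-1}\operatorname{tr}\big((I-\Pi)Y\big).$$

Then $f_1(\rho)=\omega$, $f_2(\rho)=1/\omega$ and $f_1-f_2=O(\zeta^\tau)$. Both functions have positive real part, and so does $F=\sqrt{f_1}/\sqrt{f_2}$. Since $F=1+O(\zeta^\tau)$ and $F(\rho)=\omega$, the Schwarz lemma applied to $\frac{F-1}{F+1}$ gives $\rho\ge\rho_0$.

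If $\rho=\rho_0$, then $F=(1\pm\zeta^\tau)/(1\mp\zeta^\tau)$. The bounded harmonic function $\arg f_1+\arg f_2$ has modulus at most $\pi-2|\arg F|$. This bound tends to zero at all but finitely many points of $\mathbb T$. So $f_1f_2$ is constant, and evaluation at $\rho$ gives $f_1=F$ and $f_2=1/F$.

Since $Y(0)$ is real and diagonal, $Y$ has a Herglotz representation $Y(\zeta)=\int_{\mathbb T}\frac{\xi+\zeta}{\xi-\zeta}\,d\mu(\xi)$ with a positive semidefinite matrix measure $\mu$. The measure $\mathbf 1^\top\mu\mathbf 1$ is carried by the poles of $F$, and $\operatorname{tr}((I-\Pi)\mu)$ is carried by its zeros. These sets are disjoint, so positivity gives $(I-\Pi)\mu\mathbf 1=0$. Therefore $Y\mathbf 1=\frac1sF\mathbf 1$. Evaluating at $0$ and at $\rho$ gives $Y(0)=I/s=D$, as claimed.

**Item 1.** The inequality has just been proved. Normalize the given solutions by $\operatorname{tr}D=1$. Harnack's inequality bounds the diagonal matrices $Z(0)=C$, so the functions $Z$ form a normal family. The claim applies with $\rho=\rho_0$ to every limit point. Hence $D^{-1}C\to A$.

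**Item 2.** Necessity follows from item 1 and (6b). For sufficiency, let $\rho>\rho_0$ and $\gamma=\frac{\omega-1}{\omega+1}\rho^{-\tau}\in(-1,1)$. With $F=(1+\gamma\zeta^\tau)/(1-\gamma\zeta^\tau)$, the choice

$$D=I,\qquad C=A,\qquad Z=A^{1/2}\big(F\Pi+F^{-1}(I-\Pi)\big)A^{1/2}$$

satisfies (6b) and (7). ∎

### A.8 Proof of Corollary 2

Let $\mathcal K=\operatorname{diag}(L_i/m_i)=\operatorname{diag}(2,41,\dots,41)$. We have

$$G^{-1}=I-B\big(\operatorname{diag}(L_i)+40\,\mathbf 1\mathbf 1^\top\big)^{-1}B^\top.$$

Since $1/m_i-1/L_i=1$ and $\frac1{40}+\sum_i1/L_i=\frac54$, the Sherman-Morrison formula gives

$$\mathcal K^{1/2}G^{-1}\mathcal K^{1/2}=I+\tfrac45\mathbf 1\mathbf 1^\top=I+8\Pi.$$

So (12) holds with $\omega=\frac13$ and $A=\mathcal K/3$. Then $\rho_0=2^{-1/20}$ and $1-\rho_0^2<\frac{\ln2}{10}<\frac3{41}$. Proposition 1 yields $\rho^\star=\rho_0$.

A causal certificate (13) gives a solution $Z(\zeta)=M(\zeta)(I+R(\zeta/\rho))$ of (7), with $C=M(0)$ and $D=M(\rho)$. The conditions on the coefficients of $M$ imply $0\prec(1-\rho^2)C\preceq D\preceq C$. Thus $c_1/\delta_1\ge1$.

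By Proposition 1, every causally certified rate is at least $\rho_0$, and a sequence of such rates tending to $\rho_0$ would force $c_1/\delta_1\to A_{11}=\frac23$. This contradicts $c_1/\delta_1\ge1$. ∎
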